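# The Bit Cost of Protecting Two Neighbors: Rate, Accuracy and Leakage in Gaussian Average Consensus on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much communication privacy adds to distributed average consensus. The $n$ nodes hold long independent Gaussian vectors, neighbors share free secret keys, and messages are public and counted once. Privacy is imposed only locally: a passive adversary that surrounds two neighbors may learn at most $\eta$ nats per coordinate beyond their sum. We show that this constraint propagates along electrical flows in every interactive protocol, and that it forces a logarithmic overhead per node. On bounded-degree graphs the overhead is therefore caused by coalitions of constant size. For small distortion and $\eta\le n^{-3}$, we determine it on every connected graph to within $O(\log\log n)$, by a formula in the cut vertices. For small distortion, bounded degree and general $\eta$, we determine it within a factor of two, up to doubly logarithmic terms. Both extremes occur. Until it saturates at $\frac12\log n$, the overhead is $\frac14\log(1/\eta)$ on rings and $\frac12\log(1/\eta)$ on grids of dimension at least two. On such grids, before saturation, Gaussian edge masks followed by quantization are optimal to leading order among all protocols.

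## I. Introduction

A protocol for private average consensus is judged by its accuracy, its leakage and the number of bits it sends. Information-theoretic protocols usually hide the data with masks that cancel along the edges of the network. Uniform modular masks give the guarantees of secure multiparty computation (SMPC) [2], [3], but their modulus must accommodate the sum of all the data. Gaussian masks [4], [5] need no modulus, but they leak unless their variance is large. In both cases privacy lengthens the messages.

Li, Gundersen, Lopuhaä-Zwakenberg and Heusdens [1] treat the three criteria together. They show that an exact protocol must reveal the sum of each connected component of honest nodes, and they call this the redefined ideal world. Their protocol ADQSP combines Gaussian edge noise with a coarse adaptive quantizer, and it approaches that ideal as the noise grows. In their experiments, more noise reduces the excess leakage of two honest neighbors and delays convergence. This raises the question of whether the extra transmissions are necessary, and how their number depends on the graph.

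Existing lower bounds do not answer it. Capacity results for secure summation [6]–[8], including Sun's result for interactive protocols [7], concern finite fields, where a sum is no longer than a summand. For one-round secure aggregation, Chen et al. [9] bound each message by the entropy of the sum, or by its rate–distortion function when errors are allowed; see also [10]. For Gaussian data that function is what a node would send without privacy. The interactive bounds of Data, Prabhakaran and Prabhakaran [11] are for three parties. The rate–distortion theory of consensus [12], [13] has no privacy constraint.

### A. Paper contribution

We consider Gaussian data, free edge keys, a public channel and passive adversaries. The lower bounds allow any interaction and any block length. The upper bounds use long blocks.

1. **Local privacy implies global privacy.** If every pair of neighbors leaks little beyond its sum, then no coalition learns much about a slightly noisy copy of a well-connected node's data (Theorem 1). Flow and Laplacian bounds of this kind are known for Gaussian masks [4], [5]. Ours holds for every protocol.
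2. **A formula for every network.** For small distortion and leakage $\eta\le n^{-3}$, privacy costs an average of $\frac12\ln N_v$ nats per node, up to $O(\log\log n)$. Here $N_v$ counts the nodes cut off together with $v$ by its nearest cut vertex. For other $\eta$ and bounded degree, the leading term is determined within a factor of two (Theorem 3).
3. **Geometry sets the price of leakage.** For every distortion and leakage level we find the leading term on rings, grids and grid-like geometric graphs (Theorem 4). Its dependence on $\eta$ is twice as strong in dimension two and above as on a ring.

If the maximum degree is $\Delta$, the lower bounds use only coalitions of at most $2\Delta-2$ nodes. An overwhelming honest majority therefore does not remove the cost.

### B. Outline and notation

Section II gives the model, Section III the lower bound and Section IV the protocol. Section V combines them, and Section VI concludes. Longer proofs are in the appendices.

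Information is measured in nats. The Euclidean norm is $|x|$. For random vectors in $\mathbb R^L$ we write $\langle X,Y\rangle=\mathbb E[X^\top Y]/L$ and $\|X\|^2=\langle X,X\rangle$. We put $[k]=\{1,\dots,k\}$ and $\ln^+x=\max\{\ln x,0\}$.

## II. Preliminaries

### A. Network and protocols

Let $G=(V,E)$ be connected, with $n\ge3$ nodes and maximum degree $\Delta$. Node $v$ holds $S_v\sim\mathcal N(0,I_L)$ and private coins. The two ends of each edge share a key of unlimited size, and a random string $M_0$ is public. All these variables are independent and take values in standard Borel spaces. There is no other correlated randomness.

A protocol is a finite sequence of public messages $M_1,M_2,\dots$ from finite alphabets. The sender of $M_t$ is fixed in advance. It computes $M_t$ from its data, coins and keys and from $M_0,\dots,M_{t-1}$. We write $M=(M_0,M_1,\dots)$. Empty messages allow an adaptive speaking order, and one-time pads provide secure links. ADQSP fits this model, with its initial auxiliary variables as the keys.

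### B. Adversary model

A passive coalition $C\subseteq V$ cooperates with an eavesdropper. Its view $O_C$ consists of $M$, the data and coins of $C$, and the keys of the edges that touch $C$. For $U\subseteq V$, let $T_U$ consist of $M$ and the keys of the edges between $U$ and $V\setminus U$.

### C. Performance metrics

*1) Output accuracy.* Let $S=\sum_vS_v$. A protocol has distortion $\delta$ if every node can compute from its view an estimate $\hat S$ with $\|\hat S-S\|^2\le\delta n$. Thus $\delta$ bounds the mean squared error of the average relative to its variance.

*2) Pair leakage.* A protocol has pair leakage $\eta$ if, for every edge $e=\{u,v\}$,

$$I(S_u;O_{V\setminus e}\mid S_u+S_v)\le\eta L. \tag{1}$$

The left side is the individual leakage in excess of the redefined ideal world, for an adversary that is also given the sum of the pair.

*3) Communication.* The rate of node $v$ and the average rate are

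$$R_v=\frac1L\sum_{t\text{ sent by }v}H(M_t\mid M_0,\dots,M_{t-1}),\qquad R=\frac1n\sum_vR_v .$$

For $0<\delta<1$ and $0<\eta\le1$, let $R^*(G,\delta,\eta)$ be the infimum of $R$ over all $L$ and all protocols with distortion $\delta$ and pair leakage $\eta$.

We will use the Gaussian rate–distortion bound. If $X\sim\mathcal N(0,sI_L)$, then for any $Y$,

$$\frac{I(X;Y)}L\ \ge\ \frac12\ln\frac{s}{\|X-\mathbb E[X|Y]\|^2}\ \ge\ \frac{\|\mathbb E[X|Y]\|^2}{2s}. \tag{2}$$

### D. Blocks of a rooted graph

Fix any root $o$ of a connected graph. A *block* is a maximal 2-connected subgraph or a bridge. Its *top* is its vertex nearest to $o$. Every $v\ne o$ is a non-top vertex of exactly one block $\mathcal B(v)$.

Let $\mathcal D_v$ be the set of nodes, including $v$, all of whose paths to $o$ pass through $v$. Let $\mathcal D_{\mathcal B}$ be the disjoint union of the sets $\mathcal D_v$ over the non-top vertices of $\mathcal B$. Define

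$$N_{\mathcal B}=|\mathcal D_{\mathcal B}|,\qquad N_v=N_{\mathcal B(v)},\qquad N_o=n .$$

In a tree, $N_v$ is the size of the subtree at $v$. In a 2-connected graph, $N_v=n-1$ for all $v\neq o$.

## III. Problem analysis and impossibility results

We start with the standard rectangle property of protocols.

**Lemma 1.** *For every $U\subseteq V$, the views $O_U$ and $O_{V\setminus U}$ are independent given $T_U$.*

*Proof.* Fix $M_0$ and the keys that cross the cut. The remaining data, coins and keys of the two sides are independent. The event that the messages take given values is the intersection of one event for each side, so conditioning on it preserves independence. ∎

Consequently (1) is unchanged if $V\setminus e$ is replaced by the at most $2\Delta-2$ nodes adjacent to $e$.

### A. Pair privacy propagates along flows

Let $k\in U$. We say that $k$ has an *$(m,\rho)$-outlet in $U$* if some flow $f$ in $G[U]$ takes one unit from $k$, delivers $1/m$ to each of $m$ other nodes, and has energy $\sum_ef_e^2\le\rho$.

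**Theorem 1** (Local-to-global privacy). *Consider any protocol with pair leakage $\eta$. Let $0<\beta<1$ and $X=\sqrt{1-\beta}\,S_k+\sqrt\beta\,N$, where $N\sim\mathcal N(0,I_L)$ is independent of the protocol. If $k$ has an $(m,\rho)$-outlet in $U$, then*

$$\frac{I(X;O_{V\setminus U})}{L}\le\frac1m+\frac{8\Delta\eta\rho}{\beta}.$$

*Proof.* See Appendix A. ∎

The key fact is that the leakages of disjoint edges are orthogonal. They therefore add like the energy of a flow.

### B. Accuracy forces additive sharing

Number the nodes $1,\dots,n$ in any order. Let $A_k=O_{[k-1]}$ and $B_k=O_{V\setminus[k]}$ be the views of the nodes before and after $k$. Let $\tau_k$ consist of $M$ and the keys between these two groups. It is part of both views.

**Lemma 2.** *If the distortion is $\delta$, there are square-integrable functions $\psi_k,\varphi_k$ such that the numbers $\delta_k=\|S_k-\psi_k(A_k)-\varphi_k(B_k)\|^2$ satisfy $\sum_{k=2}^n\delta_k\le\delta n$.*

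*Proof.* By Lemma 1, the martingale $J_k=\mathbb E[S|O_{[k]}]$ has the form $\sum_{j\le k}S_j+g_k(T_{[k]})$. Hence

$$J_k-J_{k-1}=S_k-g_{k-1}(T_{[k-1]})+g_k(T_{[k]}).$$

Here $T_{[k-1]}$ is part of $A_k$, and $T_{[k]}$ is part of $B_k$. The increments are orthogonal, so their squared norms sum to $\|S-J_1\|^2\le\delta n$. ∎

A typical node thus shares its data additively between the two sides with error $\delta$, although the output may have error $\delta n$. Related variance decompositions appear in [13] for trees and in [14] for two-party communication.

### C. Private additive sharing is expensive

**Lemma 3.** *Let $X\sim\mathcal N(0,I_L)$, and suppose that $I(X;A)\le\varepsilon L$ and $I(X;B)\le\varepsilon L$, with $\varepsilon>0$. Let $\tau$ be a function of $A$ and also a function of $B$. Let $P$ be the orthogonal projection of $X$ onto the closure of $\{\psi(A)+\varphi(B)\}$, and put $\kappa=\|P\|^2$. Then*

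$$\frac{I(A;B\mid\tau)}L\ge\frac\kappa2\ln\frac1\varepsilon-2 .$$

*Proof.* See Appendix B. ∎

The proof resamples $A$ and $B$ alternately, which makes the shares perform a random walk for about $1/\varepsilon$ steps. It borrows the use of entropy increments from random walks on groups [15], [16].

The next lemma shows that node $k$ pays for the resulting correlation itself. It uses the monotonicity of conditional information under public discussion [17].

**Lemma 4.** *For every $k$, $\;LR_k\ge I(S_k;A_k,B_k)+I(A_k;B_k\mid\tau_k)$.*

*Proof.* See Appendix C. ∎

### D. A lower bound for all protocols

**Theorem 2.** *Fix an order of the nodes, $0<\beta<1$, and numbers $w_k\in[0,W]$. Suppose that whenever $w_k>0$, node $k$ has $(m_k,\rho_k)$-outlets in both $\{1,\dots,k\}$ and $\{k,\dots,n\}$, where*

$$\frac1{m_k}+\frac{8\Delta\eta\rho_k}\beta\le e^{-w_k}.$$

*Then every protocol with distortion $\delta$ and pair leakage $\eta$ satisfies*

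$$R\ge\frac12\ln\frac1\delta+\frac1{2n}\sum_kw_k-\frac{(\delta+\beta)W}2-3. \tag{3}$$

*Proof.* Take $\delta_2,\dots,\delta_n$ from Lemma 2. By (2), $I(S_k;A_k,B_k)\ge\frac L2\ln(1/\delta_k)$.

If $w_k>0$, Theorem 1 shows that the noisy copy $X$ of $S_k$ satisfies the hypotheses of Lemma 3 with $\varepsilon=e^{-w_k}$. Its projection is $\sqrt{1-\beta}$ times that of $S_k$. Hence $\kappa\ge(1-\beta)(1-\delta_k)\ge1-\beta-\delta_k$. Lemma 4 gives, for $k\ge2$,

$$R_k\ge\tfrac12\ln(1/\delta_k)+\tfrac12(1-\beta-\delta_k)w_k-2 .$$

This also holds when $w_k=0$.

Node 1 has $w_1=0$. Reversing the order gives the same inequality for it, with some $\delta_1\le\delta n$. Now average over $k$. For the first term use convexity and $\sum_{k\ge1}\delta_k\le2\delta n$. For the second use $\sum_k\delta_kw_k\le\delta nW$. ∎

## IV. Proposed protocol

The protocol combines Gaussian masks [1], [4] with modular masks [2] and lattice coding of sums [18]. Each block of the network has its own modulus.

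### A. Soft and hard edges

Choose a set $F\subseteq E$ of *soft* edges and a variance $\sigma^2$. The remaining edges are *hard*. Choose one node in each component of $G-F$ and join it to a virtual node $0$. Call the resulting graph $G'$ and root it at $0$. The virtual node has no data, and its keys are public, so every node can carry out its computations.

In this section, blocks refer to $G'$. Orient all edges, and let $b_{ev}\in\{0,\pm1\}$ be the incidence signs. For a block $\mathcal B$ put

$$s_{\mathcal B}=2N_{\mathcal B}+\sigma^2c_{\mathcal B}, \tag{4}$$

where $c_{\mathcal B}$ counts the soft edges with exactly one end in $\mathcal D_{\mathcal B}$.

Let $q=\sqrt{6\delta}$, and let $Q$ round to the nearest point of $q\mathbb Z^L$. Choose a sublattice $\Gamma_{\mathcal B}\subseteq q\mathbb Z^L$ of least index among those with no nonzero vector of length at most $2\sqrt{2Ls_{\mathcal B}}$.

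### B. Details of the protocol

A soft edge has a key $Z_e\sim\mathcal N(0,\sigma^2I_L)$. An edge of a block $\mathcal B$ has a key $K_e$ that is uniform on $\mathbb R^L/\Gamma_{\mathcal B}$. The blocks are processed from the leaves to the root.

> **Algorithm 1**
>
> 1. Node $v$ forms $\tilde S_v=S_v+\sum_{e\in F}b_{ev}Z_e$.
> 2. It forms $Y_v=\tilde S_v+\sum_{\mathcal B\text{ with top }v}\hat Y_{\mathcal B}$.
> 3. It publishes $Q\big(Y_v+\sum_{e\in\mathcal B(v)}b_{ev}K_e\big)$ modulo $\Gamma_{\mathcal B(v)}$.
> 4. The top $u$ of a block $\mathcal B$ adds the messages of the other vertices of $\mathcal B$ to $\sum_{e\in\mathcal B}b_{eu}K_e$, modulo $\Gamma_{\mathcal B}$. It sets $\hat Y_{\mathcal B}$ to the representative of length at most $\sqrt{2Ls_{\mathcal B}}$, or to zero if there is none.
> 5. All nodes output $\hat S=\sum_{\mathcal B\text{ with top }0}\hat Y_{\mathcal B}$.

**Proposition 1.** *As $L\to\infty$, Algorithm 1 has the following properties.*

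1. *Its distortion is $\delta/2+o(1)$.*
2. *Node $v$ has rate at most $\frac12\ln(s_{\mathcal B(v)}/\delta)+O(1)$, with an absolute constant.*
3. *The pair leakage is $o(1)$ on a hard edge and at most $1/(4\sigma^2)$ on a soft edge.*
4. *If $F=\emptyset$, every coalition learns only $o(L)$ nats about the honest data beyond the sums of the honest components.*

*Proof.* See Appendix D. ∎

## V. The optimal trade-off and its connection to existing approaches

Without privacy, the optimal rate is $\frac12\ln(1/\delta)+O(1)$. This follows from Theorem 2 with all $w_k=0$, and from Proposition 1 with $F=E$ and $\sigma=0$. We therefore define the price of privacy $\Pi$, and a scale $\Lambda$ for the error terms, by

$$\Pi=R^*(G,\delta,\eta)-\tfrac12\ln\tfrac1\delta,\qquad \Lambda=2+\ln\min\{n,1/\eta\}.$$

### A. Arbitrary networks

**Theorem 3.** *For every connected graph, every root, $0<\eta\le1$ and $0<\delta\le1/\Lambda$,*

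$$\frac1{2n}\sum_v\ln\min\{N_v,\eta^{-1/2}\}-O(\ln(\Delta\Lambda))\ \le\ \Pi\ \le\ \frac1{2n}\sum_v\ln\min\{N_v,\eta^{-1}\}+O(\ln(\Delta\Lambda)).$$

*If also $\eta\le n^{-3}$, then, whatever the degrees,*

$$\Pi=\frac1{2n}\sum_v\ln N_v+O(\ln\Lambda).$$

*The implied constants are absolute.*

*Proof.* See Appendix E. ∎

### B. Rings, grids and geometric graphs

Call $G$ a *cell network of dimension $d$* if $V$ can be partitioned into nonempty cells indexed by $[s]^d$, with $s\ge2$, so that nodes in cells at $\ell_1$-distance one are always adjacent. Grids are cell networks. With high probability, so is a random geometric graph in $[0,1]^d$ of radius $C(\ln n/n)^{1/d}$, for a large enough constant $C$. In that case $\Delta=O(\ln n)$.

**Theorem 4.** *For all $0<\delta<1$ and $0<\eta\le1$,*

$$\Pi=\frac{1-\delta}2\ln\mu+O(\ln(\Delta\Lambda))$$

*in each of the following cases.*

| Network | $\mu$ |
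|---|---|
| (a) Ring | $\min\{n,\eta^{-1/2}\}$ |
| (b) Cell network of dimension $d\ge2$ | $\min\{n,\eta^{-1}\}$ |
| (c) Any 2-connected graph, with $\eta\le n^{-3}$ | $n$ |

*The implied constant depends on $d$ in (b) and is otherwise absolute. In (c) the error is $O(\ln\Lambda)$.*

*Proof.* See Appendix F. ∎

### C. Consequences for existing approaches

*1) Gaussian perturbation.* Consider a cell network with $d\ge2$, $\eta\ge1/n$ and $\delta\le1/\Lambda$. The choice $F=E$ and $\sigma^2=1/\eta$ attains the rate in Theorem 4. This choice is a one-shot form of the idea behind ADQSP: add Gaussian edge noise, then quantize. Its overhead of about $\ln\sigma$ cannot be avoided by any use of interaction or nonlinear coding. We do not claim that the iterations of [1] attain this rate. On a ring, making only a few edges soft halves the overhead.

*2) SMPC.* On a 2-connected graph, nearly ideal privacy costs as much as a modulus sized for the whole network. This holds even when the output needs only constant relative accuracy. On a square grid, privacy against six corrupt nodes and the eavesdropper already forces it.

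*3) Links between neighbors only.* The lower bounds remain valid if messages reach only neighbors. When $F=\emptyset$, the modular sum in step 4 can be accumulated along a spanning tree of the block at the same rate. For $\delta\le1/\Lambda$, requantizing and flooding the result then adds $\frac12\ln(1/\delta)+O(1)$ per node. The other upper bounds are stated for the public channel.

## VI. Conclusion

In Gaussian average consensus with edge keys, protecting pairs of neighbors already forces the logarithmic cost of masking. For small distortion and nearly ideal privacy, the cut vertices determine this cost on every graph. At larger leakage it also depends on how easily flow spreads through the network. We have found its leading term on rings and cell networks. For general bounded-degree graphs at intermediate leakage, a factor of two remains open.

## Appendix A: Proof of Theorem 1

Put $\xi_k=(S_k-\sqrt{1-\beta}X)/\beta$, and $\xi_j=S_j$ for $j\ne k$. For an oriented edge $e=(u,v)$ define

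$$\zeta_e=\xi_u-\xi_v,\qquad \ell_e=\mathbb E[\zeta_e\mid X,O_{V\setminus e}].$$

*Each $\ell_e$ is small.* Coordinatewise, $\xi_k$ has variance $1/\beta$, covariance $0$ with $X$, and covariance $1$ with $S_k$. Hence $\zeta_e$ is Gaussian with variance at most $2/\beta$, and it is independent of $(X,S_u+S_v)$.

If $k\in e$, then $\zeta_e$ is a function of $(S_u,S_v,N)$, and

$$I(\zeta_e;X,O_{V\setminus e})\le I(\zeta_e;O_{V\setminus e}\mid X,S_u+S_v)\le I(S_u,N;O_{V\setminus e}\mid S_u+S_v)\le\eta L .$$

If $k\notin e$, then $O_{V\setminus e}$ contains $S_k$, so $X$ adds only independent noise. The same bound then follows directly from (1). By (2), $\|\ell_e\|^2\le4\eta/\beta$.

*Disjoint edges are orthogonal.* Let $e$ and $e'$ be disjoint. We may assume that $k\notin e'$. By Lemma 1, $\ell_{e'}$ is a function of $T_{e'}$, which is part of $O_{V\setminus e}$. Also, $\zeta_e$ is a function of $(X,O_{V\setminus e'})$. Therefore

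$$\langle\ell_e,\ell_{e'}\rangle=\langle\zeta_e,\ell_{e'}\rangle=\langle\zeta_e,\zeta_{e'}\rangle=0 .$$

Each edge meets fewer than $2\Delta$ edges, counting itself. For the flow $f$ of the outlet, this gives

$$\Big\|\sum_ef_e\ell_e\Big\|^2\le2\Delta\sum_ef_e^2\|\ell_e\|^2\le\frac{8\Delta\eta\rho}\beta .$$

*Transport along the flow.* Let $\bar S$ be the average of the data at the $m$ target nodes, so that $\|\bar S\|^2=1/m$. Conservation of flow gives $\xi_k=\bar S+\sum_ef_e\zeta_e$. Write $O=O_{V\setminus U}$. This view is part of $O_{V\setminus e}$ for every edge $e$ inside $U$. Hence

$$\Phi:=\mathbb E[\xi_k\mid X,O]=\mathbb E\Big[\bar S+\sum_ef_e\ell_e\,\Big|\,X,O\Big],\qquad \|\Phi\|^2\le\frac2m+\frac{16\Delta\eta\rho}\beta .$$

*From estimation to information.* Let $\gamma$ be the standard Gaussian density, and let $p(x|o)$ be the density of $X$ given $O=o$. Differentiating this Gaussian mixture gives

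$$\nabla_x\ln\frac{p(x|o)}{\gamma(x)}=x-\frac{x-\sqrt{1-\beta}\,\mathbb E[S_k|x,o]}{\beta}=\sqrt{1-\beta}\;\Phi(x,o).$$

The Gaussian logarithmic Sobolev inequality [19] states that $D(p\|\gamma)\le\frac12\mathbb E_p|\nabla\ln(p/\gamma)|^2$. Averaging over $o$ yields $I(X;O)\le L\|\Phi\|^2/2$. ∎

## Appendix B: Proof of Lemma 3

Since $X-P$ is orthogonal to all functions of $A$, we have $\mathbb E[P|A]=\mathbb E[X|A]$. The same holds for $B$. By (2), these conditional expectations have squared norm at most $2\varepsilon$. Also $\langle X,P\rangle=\kappa\le1$.

Let $K=\lceil1/(8\varepsilon)\rceil$. Construct a chain $W_0,X_1,W_1,\dots,X_K,W_K$ by drawing $(X_j,W_j)$ conditionally on $W_{j-1}$ alone. The triple $(W_{j-1},X_j,W_j)$ is given the law of $(A,X,B)$ for odd $j$, and of $(B,X,A)$ for even $j$. The value of $\tau$ is constant along the chain. The Markov property and the chain rule give

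$$\begin{aligned}
I(A;B\mid\tau)&=I(W_0,X_1,\dots,X_{K-1},W_{K-1};W_K\mid\tau)\\
&\ge\sum_{j=1}^{K-1}I(X_j;W_K\mid W_{j-1})\ \ge\ \sum_{j=1}^{K-1}\big[I(X_j;W_{j-1},W_K)-\varepsilon L\big].
\end{aligned} \tag{5}$$

Let $P_i$ be the copy of $P$ at step $i$. Fix $j$, put $m=K-j+1$, and define

$$Y=\sum_{i=j}^K(-1)^{i-j}P_i .$$

If $P=\psi(A)+\varphi(B)$, this sum telescopes to a function of $(W_{j-1},W_K)$. In general, $Y$ is an $L^2$ limit of such functions, and so it is again one.

For $i<i'$, the Markov property gives

$$\langle P_i,P_{i'}\rangle=\big\langle\mathbb E[P_i|W_i],\,\mathbb E[P_{i'}|W_{i'-1}]\big\rangle .$$

This has absolute value at most $2\varepsilon$, and the same bound holds for $\langle X_i,P_{i'}\rangle$. With $x=2\varepsilon(m-1)$, we obtain $\langle X_j,Y\rangle\ge\kappa-x$ and $\|Y\|^2\le m(\kappa+x)$. Therefore

$$\big\|\mathbb E[X_j|W_{j-1},W_K]\big\|^2\ge2\langle X_j,Y/m\rangle-\|Y/m\|^2\ge\frac{\kappa-3x}m\ge\frac\kappa m-6\varepsilon .$$

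Insert this bound and (2) into (5):

$$\frac{I(A;B\mid\tau)}L\ge\sum_{m=2}^K\Big(\frac\kappa{2m}-4\varepsilon\Big)\ge\frac\kappa2\Big(\ln K-\frac12\Big)-\frac12\ge\frac\kappa2\ln\frac1\varepsilon-2 .\qquad∎$$

## Appendix C: Proof of Lemma 4

Let $\Omega_-$ collect the data, coins and keys of the nodes before $k$, and let $\Omega_+$ collect those of the nodes after $k$. Let $\theta_t$ consist of the keys between the two groups together with $M_0,\dots,M_t$. Put

$$\Psi_t=I(\Omega_-;\Omega_+\mid\theta_t)+I(S_k;\Omega_-,\Omega_+,\theta_t).$$

Then $\Psi_0=0$, and the final value of $\Psi_t$ is the right side of the lemma.

A message from a node other than $k$ is a function of $(\Omega_-,\theta_{t-1})$ or of $(\Omega_+,\theta_{t-1})$. It cannot increase the first term, and it leaves the second unchanged.

A message from $k$ increases the first term by at most

$$I(\Omega_-;M_t\mid\Omega_+,\theta_{t-1})\le I(\Omega_-,\Omega_+;M_t\mid\theta_{t-1}).$$

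It increases the second by $I(S_k;M_t\mid\Omega_-,\Omega_+,\theta_{t-1})$. The total increase is at most $H(M_t\mid\theta_{t-1})\le H(M_t\mid M_0,\dots,M_{t-1})$. Summing over $t$ proves the lemma. ∎

## Appendix D: Proof of Proposition 1

*Rate.* Put $r=2\sqrt{2Ls_{\mathcal B}}/q$, which exceeds $\sqrt L$. Let $\nu$ be the number of integer points $z$ with $|z|\le r$. Comparing with the volume of a ball of radius $r+\sqrt L/2$ gives $\nu\le(Cs_{\mathcal B}/\delta)^{L/2}$, for an absolute constant $C$.

Choose a prime $p\in(\nu,2\nu]$. Since $p>r$, each nonzero $z$ in the ball is nonzero modulo $p$. By a union bound, some $a\in\mathbb Z_p^L$ satisfies $a^\top z\not\equiv0$ for all of them. The lattice $\{qz:a^\top z\equiv0 \bmod p\}$ is then admissible. So the messages of the block take at most $2\nu$ values each.

*Accuracy.* Consider an ideal execution in which step 4 always returns $\sum_v(Y_v+E_v)$. The sum runs over the non-top vertices of the block, and $E_v$ is the rounding error in step 3.

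A block is connected, so the masks of its non-top vertices are independent and uniform. They are also independent of the data, the soft keys and all previously processed blocks. Thus the $E_v$ are independent, uniform on $[-q/2,q/2]^L$, and independent of all the $\tilde S_u$. By induction,

$$\hat Y_{\mathcal B}=\sum_{u\in\mathcal D_{\mathcal B}}(\tilde S_u+E_u),\qquad \hat S=S+\sum_vE_v .$$

The ideal distortion is therefore $q^2/12=\delta/2$.

The coordinates of $\hat Y_{\mathcal B}$ are i.i.d. and centered, with variance at most $s_{\mathcal B}$. With probability $1-o(1)$, every block has $|\hat Y_{\mathcal B}|^2\le2Ls_{\mathcal B}$. On this event the real and ideal executions agree. The real output always has length $O(\sqrt L)$, so the complementary event contributes $o(1)$ to the distortion.

*Hard edges.* For a hard edge $e=\{u,v\}$ and any $z\in\mathbb R^L$, make the substitution

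$$(S_u,S_v,K_e)\ \longmapsto\ (S_u+z,\ S_v-z,\ K_e-b_{eu}z).$$

If neither end is the top of the block, both masked values and the block total are unchanged. If $u$ is the top, the masked value of $v$ is unchanged and the block total decreases by $z$, so $Y_u$ is unchanged. In both cases all ideal messages stay the same.

The key $K_e$ is uniform. Hence, for any coalition avoiding $e$, the law of the ideal view given the data is invariant under transfers between $u$ and $v$. The ideal pair leakage is therefore zero. When $F=\emptyset$, composing transfers shows that this law depends on the honest data only through the component sums.

The real messages have $O(L)$ bits and equal the ideal ones with probability $1-o(1)$. By Fano's inequality, they reveal at most $o(L)$ additional nats.

*Soft edges.* The view depends on $(S_u,S_v,Z_e)$ only through $S_u+b_{eu}Z_e$ and $S_v-b_{eu}Z_e$. Given the sum, this pair is equivalent to $S_u-S_v+2b_{eu}Z_e$. The leakage per coordinate is thus at most $\frac12\ln(1+\frac1{2\sigma^2})\le\frac1{4\sigma^2}$. ∎

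## Appendix E: Proof of Theorem 3

*Upper bound.* Call a block of $G$ small if $N_{\mathcal B}\le1/\eta$. All blocks below a small block are small. Let $F$ consist of the edges of the other blocks, and let $\sigma^2=1/\eta$. Join to node $0$ the vertex of each component of $G-F$ that is nearest to $o$.

If $\mathcal B(v)$ is small, (4) gives the value $2N_v$. Every other node is joined to $0$, and its component has at most $1+\Delta/\eta$ nodes. For such a node, (4) is at most $5\Delta\min\{N_v,1/\eta\}$. Proposition 1 gives the upper bound. If $\eta\le1/n$, then $F=\emptyset$ and the factor $\Delta$ is absent.

*An order for the lower bound.* We use the $st$-numbering theorem [20]. For any two distinct vertices of a 2-connected graph, there is an order starting at one and ending at the other in which every other vertex has both an earlier and a later neighbor.

In each block $\mathcal B$, take such an order from the top to a non-top vertex $u$ that maximizes $|\mathcal D_u|$. Call this maximum $a_{\mathcal B}$. For a bridge the order is trivial. List $o$ first, and then the non-top vertices of the blocks, one block at a time from the root downwards.

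Every prefix of this list is connected. Let $k_v$ be the position of $v$, and let $h_v$ be the size of its component in the suffix that starts at $v$. Then $h_o=n$. If $v$ is the $j$-th vertex from the end of its block $\mathcal B$, then

$$\max\{j,a_{\mathcal B}\}\le h_v\le N_{\mathcal B}.$$

*The suffix components are large on average.* Put $\mu=\min\{n,\eta^{-1/2}\}$. We claim that

$$\sum_v\ln\frac{\min\{N_v,\mu\}}{\min\{h_v,\mu\}}\le n\ln\Lambda+O(n). \tag{6}$$

Call a block *split* if $a_{\mathcal B}<\frac12\min\{N_{\mathcal B},\mu\}$. Vertices of other blocks contribute at most $\ln2$ each. A split block with $p$ non-top vertices contributes at most

$$\sum_{j=1}^p\ln\frac{N_{\mathcal B}}j\le p\ln\frac{eN_{\mathcal B}}p\le p\ln\Lambda+\frac{N_{\mathcal B}}\Lambda .$$

Consider the split blocks whose sets $\mathcal D_{\mathcal B}$ contain a given node. Their sizes $N_{\mathcal B}$ at least double from one to the next, and all but the last are below $\mu/2$. There are therefore at most $1+\log_2\mu\le2\Lambda$ of them. So the sizes of all split blocks sum to at most $2n\Lambda$, which proves (6).

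*Outlets.* Let $g_v=\min\{k_v,h_v,\mu\}$. If $g_v\ge2$, put $m=\lfloor g_v\rfloor-1\ge g_v/3$. On each side, a tree with $m$ edges containing $v$ gives an $(m,m)$-outlet. Take $\beta=1/\Lambda$. Since $\eta m^2\le1$,

$$\frac1m+8\Delta\Lambda\eta m\le\frac{27\Delta\Lambda}{g_v}.$$

Theorem 2 therefore applies with $w_v=\ln^+\!\big(g_v/(27\Delta\Lambda)\big)$ and $W=\ln\mu\le\Lambda$.

We have $g_v\ge(k_v/n)\min\{h_v,\mu\}$ and $\sum_k\ln(n/k)\le n$. Together with (3) and (6), this gives, for every $0<\delta<1$,

$$\Pi\ge\frac1{2n}\sum_v\ln\min\{N_v,\mu\}-\frac\delta2\ln\mu-O(\ln(\Delta\Lambda)). \tag{7}$$

For $\delta\le1/\Lambda$ the middle term is bounded. If $\eta\le n^{-3}$, then $\Delta\eta m^2\le1$, so $\Delta$ can be omitted from $w_v$ and from (7). ∎

## Appendix F: Proof of Theorem 4

*Lower bounds.* In cases (a) and (c), $N_v\ge n-1$ for all $v$, and (7) applies.

In case (b), order the nodes by the first coordinate of their cells. Consider a node $k$ in layer $j$, and put $b=\min\{j-1,s-j\}$. If $b=0$, set $w_k=0$. Otherwise let $a=\min\{b,\lfloor\mu^{1/d}\rfloor\}$. On each side of layer $j$ there is a cube of $m=a^d$ cells, one of which is adjacent to the cell of $k$. One node from each cell of this cube spans a grid.

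The effective resistance between any two vertices of an $a\times a$ grid is $O(\ln 2a)$ [21]. By Rayleigh monotonicity and the triangle inequality for resistance, the same holds in the cube, with a constant depending on $d$. Averaging the unit current flows from $k$ to the $m$ grid nodes gives an $(m,O(\Lambda))$-outlet. Since $\eta m\le1$, Theorem 2 applies with

$$\beta=1/\Lambda,\qquad W=\ln\mu,\qquad w_k=\ln^+\frac m{C_d\Delta\Lambda^2}.$$

Each cell has at most $\Delta$ nodes, so $n/\Delta\le s^d\le n$. Hence every node, including those with $b=0$, satisfies

$$w_k\ge\ln\mu-d\ln\frac s{b+1}-O(\ln(\Delta\Lambda)).$$

The fraction of nodes with $(b+1)/s\le x$ is at most $2\Delta x$. The average of $\ln(s/(b+1))$ is therefore at most $1+\ln(2\Delta)$. Now (3) gives the lower bound.

*Upper bounds for $\delta\le1/\Lambda$.* Theorem 3 covers cases (b) and (c), and also case (a) when $n\le\eta^{-1/2}$.

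For a longer ring, put $l=\lceil\eta^{-1/2}\rceil\le n$. Choose $\lfloor n/l\rfloor$ soft edges that cut the ring into arcs of fewer than $2l$ nodes, and take $\sigma^2=l$. Then every block has $s_{\mathcal B}\le6l$.

Divide the coordinates into $n$ equal groups, and run Algorithm 1 independently on each with a different rotation of $F$. Every edge is soft in at most a fraction $1/l$ of the groups. Its pair leakage is at most $1/(4l^2)+o(1)$, which is below $\eta$ for large $L$. The rate is $\frac12\ln(l/\delta)+O(1)$, as required.

*Upper bounds for $\delta>1/\Lambda$.* Run the protocol for distortion $1/\Lambda$ on a fraction $\alpha=1-\delta+1/\Lambda$ of the coordinates, and output zero on the rest. The distortion is at most $1-\alpha+\alpha/\Lambda<\delta$, and the leakage does not increase. Since $\ln\mu\le\Lambda$, the rate is at most $\frac{1-\delta}2\ln\mu$ plus the stated error term. ∎
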